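# Melioration learning in games without the slow-change assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brenner and Witt (2003) linked melioration learning to the replicator dynamics in 2×2 games by treating remembered pay-offs as a sample from the current population. We analyze the exact process instead, for a continuum of players, any finite number of actions, and a small fixed learning rate $\alpha$. Suppose that the replicator benchmark converges to a regular evolutionarily stable strategy (ESS), as it does whenever a fully mixed ESS exists. In generic games, average behavior then comes within $O(\alpha)$ of the ESS and stays there forever. The order $\alpha$ cannot be improved. In generic potential games with a fully mixed ESS, each action earns in the limit a risk premium of $\alpha/2$ times its pay-off variance, up to an error of order $\alpha$ divided by the shortest memory length. In the littering game, convergence to littering fails with a probability that is positive but exponentially small in $1/\alpha$.

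*JEL classification:* C72; C73; D83

*Keywords:* Melioration; Reinforcement learning; Replicator dynamics; Evolutionary stability; Hot stove effect; Littering game

## 1. Introduction

A meliorating decision maker shifts toward the actions that have recently paid more on average (Herrnstein and Prelec, 1991). She learns about an action only by taking it. An action that has fallen out of favor is therefore judged by old experiences, and these tend to be the bad ones that made her turn away from it. In a game, the opponents may meanwhile have changed their behavior. It is thus far from obvious that a population of such learners reaches an equilibrium and remains there.

Brenner and Witt (2003) studied this question for symmetric 2×2 games. They found that average behavior moves in the direction of the replicator dynamics and that its asymptotically stable states are evolutionarily stable. Their derivation rests on a slow-change assumption (their Assumptions 3 and 3′), which holds the environment fixed over the period covered by a player's memory. Remembered pay-offs are then treated as fresh draws. Yet the memory of an abandoned action becomes arbitrarily old, however slow learning may be.

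Other work on melioration concerns the existence and stability of melioration equilibria (Apesteguia, 2001), neural foundations (Loewenstein, 2010), and simulations (Zschache, 2017). For other learning rules, heterogeneous populations have been analyzed through deterministic aggregate equations (Hopkins, 1999; Lahkar and Seymour, 2013; Perepelitsa, 2019). A small-step limit need not describe the long run at a fixed step size, however (Börgers and Sarin, 1997). That selective sampling makes a learner avoid risky actions is known as the hot stove effect (Denrell and March, 2001; Denrell, 2007). To our knowledge, no long-run theorem is available for the exact Brenner–Witt process, even with two actions.

The present paper supplies one for any finite number of actions. Section 2 derives an exact law of motion for a continuum of players. Section 3 contains the main result: in generic games, the population stays forever within $O(\alpha)$ of a regular ESS to which the replicator benchmark converges. For fully mixed equilibria of potential games we also identify the remaining deviation as a risk premium, which shows that the bound is sharp. Section 4 removes the slow-change assumption from the littering game, and Section 5 concludes.

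## 2. Melioration learning in an $a\times a$ game set-up

There are $a\ge2$ actions and rounds $t=0,1,\dots$. A player enters round $t$ with a mixed strategy $p(t)$. She remembers the last $k_i$ pay-offs $m_{i,1},\dots,m_{i,k_i}$ obtained from action $i$ before that round, the most recent first. Their average is $\Phi_i(t)$. She draws an action $I_t$ from $p(t)$, and the resulting pay-off replaces the oldest entry in her memory of that action.

**Hypothesis 1.** For a learning rate $\alpha>0$,

$$p_i(t+1)=p_i(t)+\alpha\sum_j p_i(t)p_j(t)\,\bigl(\Phi_i(t)-\Phi_j(t)\bigr).\tag{1}$$

For $a=2$ this is the linear rule of Brenner and Witt. After shifting pay-offs and rescaling them together with $\alpha$, we may suppose that all pay-offs lie in an interval of length one that contains zero. We put $K=\sum_i(k_i+1)/2$ and always take $\alpha K\le1$.

**Assumption 1.** A continuum of players is randomly matched to play the symmetric game with matrix $\Pi$. That is, a player's opponent in round $t$ takes an action drawn from $r(t)=\mathbb E\,p(t)$, independently of the player's history and current action.

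The vector of expected pay-offs is thus $u(t)=\Pi r(t)$.

**Assumption 2.** The distribution of $p(0)$ does not depend on $\alpha$, and $p_i(0)\ge\varepsilon_0>0$ for all $i$. The initial memory of action $i$ consists of arbitrary entries of row $i$ of $\Pi$.

Nothing is assumed about the age of a memory or its correlation with the player's strategy. Instead, we correct the strategy for the influence that her memories have yet to exert:

$$W_i=\sum_{l=1}^{k_i}\frac{k_i-l+1}{k_i}\,m_{i,l},\qquad W=\sum_iW_i,\qquad y_i=p_i+\alpha(W_i-p_iW).\tag{2}$$

We write $\Delta$ for the change from $t$ to $t+1$, and $\mathbb E_t$ for expectation given the history before round $t$. For a set $J$ of actions, $p_J=\sum_{i\in J}p_i$, and likewise for other vectors. The norm $|\cdot|$ is the sum norm.

**Lemma 1.** *Let a player follow Hypothesis 1 in any environment, and let $u_i$ be the conditional expected pay-off of action $i$ in round $t$. Then*

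$$|y_J-p_J|\le\alpha K,\qquad|\Delta y_J|\le3\alpha\,|1_{\{I_t\in J\}}-p_J|,\tag{3}$$

$$\mathbb E_t\Delta y_i=\alpha\sum_jp_ip_j\bigl[u_i-u_j-\alpha(\Phi_i-\Phi_j)\widehat W\bigr],\tag{4}$$

*where $\widehat W=W+p\cdot(u-\Phi)$ satisfies $|\widehat W|\le K$.*

**Remark.** A pay-off from action $i$ is observed at rate $p_i$ and then retained for a time proportional to $1/p_i$. The two effects cancel, much as in the geometric resampling of Neu and Bartók (2016). The correction (2) is an instance of the Poisson equation method (Benveniste et al., 1990). What matters here is that it stays bounded as $p_i\to0$.

At the population level, let $z=\mathbb E\,y$ and $c_{ij}=\mathbb E\,p_ip_j$.

**Theorem 1.** *Given Hypothesis 1 and Assumptions 1 and 2, at all times $|z_i-r_i|\le\alpha K$ and*

$$\Delta z_i=\alpha\sum_jc_{ij}\,(u_i-u_j+\varepsilon_{ij}),\qquad\varepsilon_{ij}=-\varepsilon_{ji},\quad|\varepsilon_{ij}|\le\alpha K.\tag{5}$$

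All proofs are collected in Appendix A.

**Remark.** For $a=2$ we have $c_{12}=r_1(1-r_1)-\operatorname{Var}p_1$. Replacing $z$ by $r$ and $\varepsilon_{ij}$ by zero then gives Theorem 1 of Brenner and Witt. The exact counterpart of their Theorem 2 is that $z_1$ moves in the replicator direction whenever $|u_1-u_2|>\alpha K$.

## 3. Long-run properties of melioration learning

As a benchmark, let every player's strategy follow the replicator equation against the population mean $x(\tau)$ (cf. Lahkar and Seymour, 2013). Explicitly,

$$P_i(p,\xi)=\frac{p_ie^{\xi_i}}{\sum_jp_je^{\xi_j}},\qquad x(\tau)=\mathbb E\,P(p(0),\xi(\tau)),\qquad\dot\xi=\Pi x,\quad\xi(0)=0.\tag{6}$$

If all players start alike, $x$ solves the classical replicator equation.

A Nash equilibrium $x^*$ with support $S$ is a *regular ESS* if all actions outside $S$ earn strictly less than the equilibrium pay-off, and $v\cdot\Pi v<0$ for all nonzero $v$ that vanish outside $S$ and have zero sum (Taylor and Jonker, 1978). Strict equilibria and fully mixed ESSs are examples.

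**Lemma 2.** *Given Hypothesis 1 and Assumptions 1 and 2:*

(i) *For every smooth $\varphi$, we have $\mathbb E\,\varphi(p(t))=\mathbb E\,\varphi(P(p(0),\xi(\alpha t)))+O(\alpha)$ as long as $\alpha t$ is bounded.*

(ii) *If $x^*$ is a fully mixed ESS, then $x(\tau)\to x^*$.*

To go beyond bounded values of $\alpha t$ we exclude certain ties.

**Assumption 3.** If $|S|\ge2$, then for each $i\in S$, row $i$ of $\Pi$ is not constant on $S$, and no average of $k_i$ entries of that row, repetitions allowed, equals the equilibrium pay-off.

**Remark.** For $a=2$ this says that $\Pi(i,1)\ne\Pi(i,2)$ and that $k_ix_1^*$ is not an integer. For given memory lengths it excludes only a null set of games. Indeed, for fixed $S$ a tie is a rational equation in $\Pi$. It is not an identity, since adding one to column $j\in S$ raises the equilibrium pay-off by $x_j^*$, which varies with the game, and raises a given average by a fixed number.

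**Theorem 2.** *Let Hypothesis 1 and Assumptions 1 and 2 hold, and let $x(\tau)$ converge to a regular ESS $x^*$ satisfying Assumption 3. There are $C,\kappa_0,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and all initial memories,*

$$|r(t)-x^*|\le C\,(\alpha+e^{-\kappa_0\alpha t})\qquad\text{for all }t\ge0.\tag{7}$$

*All but a share $C\alpha$ of the players eventually settle on a single action in $S$. If $x^*$ is fully mixed, almost all players do so, and $r(t)$ converges.*

**Remark.** Together with Lemma 2 this gives $\sup_t|r(t)-x(\alpha t)|\to0$ as $\alpha\to0$. The difficulty is that the players specialize, so that the weights $c_{ij}$, and with them the restoring force in Eq. (5), die out. They may do so at different rates. The proof uses a stability estimate that is uniform in the ratios of the weights. It also shows that once $c_{ij}$ has fallen to order $\alpha$, only a share of order $\alpha$ of the players still uses both $i$ and $j$.

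We next ask whether the term $C\alpha$ reflects a real deviation. The game is a *potential game* if $v\cdot\Pi v'=v'\cdot\Pi v$ for all zero-sum vectors $v,v'$. Every symmetric 2×2 game qualifies. Let $\sigma_i^2$ be the variance of the pay-off of action $i$ against $x^*$, and let $u(\infty)=\lim_t\Pi r(t)$.

**Theorem 3.** *Let Hypothesis 1 and Assumptions 1–3 hold in a potential game with a fully mixed ESS. There is a constant $\Gamma$, depending only on $\Pi$ and equal to one if $a=2$, such that*

$$\limsup_{\alpha\to0}\ \max_{i,j}\left|\frac{u_i(\infty)-u_j(\infty)}{\alpha}-\frac{\sigma_i^2-\sigma_j^2}{2}\right|\le\frac\Gamma2\max_{i\ne j}\left(\frac{\sigma_i^2}{k_i}+\frac{\sigma_j^2}{k_j}\right).\tag{8}$$

**Remark.** With long memories, melioration thus approximately equalizes the risk-adjusted pay-offs $u_i-\alpha\sigma_i^2/2$. This is an equilibrium form of the hot stove effect. A similar adjustment appears, through a different mechanism, in the replicator dynamics with aggregate shocks (Hofbauer and Imhof, 2009).

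If the variances are not all equal and memories are long enough, the limit is not a Nash equilibrium for any small $\alpha$, and its distance from $x^*$ is of exact order $\alpha$. For example, let $\Pi$ have rows $(0,1)$ and $(1/4,1/2)$, and let $k_1=k_2=10$. Then $x_1^*=2/3$, $\sigma_1^2=2/9$ and $\sigma_2^2=1/72$. For small $\alpha$, Eq. (8) gives

$$\tfrac23-0.16\,\alpha<r_1(\infty)<\tfrac23-0.12\,\alpha.$$

## 4. Frequency-dependent pay-offs: the littering game revisited

Lemma 1 also applies when pay-offs depend on past play. In the littering game of Brenner and Witt, each of two players earns $6-8q(t)$ by littering and $4-8q(t)$ otherwise. The state $q\in[0,1]$ follows $q(t+1)=(1-\eta)q(t)+\eta\,l(t)$, where $l(t)$ is the share of players who litter in round $t$. Under the slow-change assumption, their Theorem 3 states that both players end up littering. The exact result is as follows.

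**Theorem 4.** *Fix $\eta\in(0,1)$, the memory lengths, and initial littering probabilities in $(0,1)$. There are $c,C>0$ such that, for small $\alpha$ and any initial memories in $[-4,6]$, each player almost surely settles on one action, and*

$$e^{-C/\alpha}\le\Pr(\text{both settle on not littering})\le\Pr(\text{at least one does})\le e^{-c/\alpha}.\tag{9}$$

*The constant $c$ does not depend on $\eta$.*

**Remark.** The social trap thus operates however fast the environment reacts. Escape is nevertheless possible, because a player can be deterred forever by her memory of littering in a polluted environment.

## 5. Conclusions

The link between melioration and evolutionary stability requires neither two actions nor up-to-date memories. In generic games, a population with a small fixed learning rate remains forever within $O(\alpha)$ of a regular ESS selected by the replicator benchmark. Exact convergence to Nash equilibrium can fail, because selective memory works against risky actions.

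Our population results concern a continuum of players and the linear rule (1). We have not determined the exact coefficient of the deviation for a given memory length, nor the risk premium in games without a potential.

## Appendix A

Throughout, $\alpha$ is small. The constants $C,c>0$ and those in $O(\cdot)$ do not depend on $\alpha$, on time, or on the initial memories. We write $s\wedge t=\min(s,t)$. For a pair $e=\{i,j\}$ with $i<j$, let $b_e$ be the $i$-th unit vector minus the $j$-th. Eq. (5) then reads $\Delta z=\alpha\sum_ec_e(b_e\cdot u+\varepsilon_e)b_e$.

**Proof of Lemma 1 and Theorem 1.** Let $I=I_t$ and let $X$ be the pay-off received. Shifting the memory gives $\Delta W_i=1_{\{I=i\}}(X-\Phi_i)$. Hence

$$\begin{aligned}\Delta y_i&=\Delta p_i\,(1-\alpha W(t+1))+\alpha(X-\Phi_I)(1_{\{I=i\}}-p_i(t))\\&=\Delta p_i\,(1-\alpha W(t))+\alpha(X-\Phi_I)(1_{\{I=i\}}-p_i(t+1)).\end{aligned}\tag{A.1}$$

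The last term of the first line has conditional mean $\alpha\sum_jp_ip_j(u_i-u_j)-\Delta p_i$, and $\mathbb E_tW(t+1)=\widehat W$. This proves Eq. (4). The bounds follow from $\sum_i|W_i|\le K$ and

$$|\Delta p_J|\le\alpha p_J(1-p_J)\le\alpha|1_{\{I\in J\}}-p_J|.$$

Under Assumption 1, $u(t)$ is deterministic, and taking expectations gives Theorem 1. □

We record some consequences. By Eq. (3), for $i\neq j$,

$$\mathbb E_t(\Delta y_J)^2\le9\alpha^2p_J(1-p_J),\qquad\mathbb E_t|\Delta y_i\Delta y_j|\le27\alpha^2p_ip_j.\tag{A.2}$$

Suppose that $u_j\le u_i-\gamma-\alpha K$ for all $j\in J$ and $i\notin J$, where $0<\gamma\le1$. Then Eqs. (4) and (A.2), with $e^x\le1+x+x^2$ for $|x|\le1$, give

$$\mathbb E_t\Delta y_J\le-\gamma\alpha\,p_J(1-p_J),\qquad\mathbb E_t\exp\!\left(\frac{\gamma\,\Delta y_J}{9\alpha}\right)\le1.\tag{A.3}$$

Finally, put $Y_J=y_J+(K+1)\alpha$, so that $p_J+\alpha\le Y_J\le p_J+(2K+1)\alpha\le4$.

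**Proof of Lemma 2.** (i) Put $\xi_t=\alpha\sum_{s<t}u(s)$ and $F=\varphi\circ P$. For $p$ near the simplex and bounded $\xi$, the function $F$ is smooth and

$$\partial_\xi F\cdot u=\sum_i\partial_{p_i}F\;p_i(u_i-p\cdot u).$$

By Lemma 1 and Taylor's formula, $\mathbb E\,F(y(s),\xi_t-\xi_s)$ changes by $O(\alpha^2)$ from $s$ to $s+1$. Therefore $\mathbb E\,\varphi(p(t))=\mathbb E\,F(p(0),\xi_t)+O(\alpha)$. Taking $\varphi$ linear shows that $\xi_t$ is an Euler scheme for Eq. (6) with local error $O(\alpha^2)$. Gronwall's inequality gives $\xi_t=\xi(\alpha t)+O(\alpha)$.

(ii) The function $\mathbb E\log\sum_ip_i(0)e^{\xi_i}-x^*\cdot\xi$ is at least $\log\varepsilon_0$. Its time derivative is $(x-x^*)\cdot\Pi(x-x^*)\le-c|x-x^*|^2$. So $|x-x^*|^2$ is integrable, and since $x$ is Lipschitz in $\tau$, it tends to zero. □

The proof of Theorem 2 needs a deterministic estimate.

**Lemma 3.** *Let $S$ be the support of a regular ESS. There are $\Gamma_0\ge1$ and $\kappa,\nu,\alpha_1\in(0,1/2)$, depending only on $\Pi$, with the following property. Let $E$ be a nonempty set of pairs in $S$ and $H=\operatorname{span}\{b_e:e\in E\}$. Let $\hat c_e\in(0,1]$, $\hat c=\min_{e\in E}\hat c_e$, $\alpha\le\alpha_1$ and $1-\kappa\alpha\hat c\le\rho<1$. Suppose that $w(0)\in H$ and, for $t<N$,*

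$$\Delta w=\alpha\sum_{e\in E}c_e(t)\bigl(b_e\cdot\Pi w+f_e(t)\bigr)b_e,\tag{A.4}$$

*where $|c_e(t)-\hat c_e|\le\nu\hat c_e$ and $|f_e(t)|\le f'\rho^t+f''$ with $f',f''\ge0$. Then, for $t\le N$,*

$$|w(t)|\le\Gamma_0\bigl[(|w(0)|+f')\rho^t+f''\bigr].$$

**Proof.** On $H$, let $B=\sum_e\hat c_eb_eb_e^{\top}$, and let $A$ be $\Pi$ followed by orthogonal projection onto $H$. With the Euclidean norm, $v\cdot Av\le-\lambda\|v\|^2$ for some $\lambda>0$. The eigenvalues of $B$ lie in $[c\hat c,C]$.

For $e=\{i,j\}\in E$, the entries of $v=B^{-1}\hat c_eb_e$ have modulus at most one. Indeed, $\hat c_e(b_e\cdot v)^2\le v\cdot Bv=\hat c_e\,b_e\cdot v$ gives $0\le v_i-v_j\le1$. At every other non-isolated vertex of the graph $E$, the entry of $v$ is a weighted average of its neighbors. So $v$ lies between $v_j$ and $v_i$ on the component of $e$ and is constant on each other component. It also sums to zero on each component, which proves the claim. Thus Eq. (A.4) can be written as

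$$\Delta w=\alpha B(Aw+g),\qquad|g|\le C(\nu|w|+\max_e|f_e|).$$

Let $\zeta\in\mathbb C$ with $|\zeta|\ge\rho$, and put $\omega=(\zeta-1)/\alpha$. For a complex unit vector $v$, put $\beta=v^*B^{-1}v\in[1/C,C/\hat c]$. We claim that $|\omega\beta-v^*Av|\ge\lambda/2$. This is clear if $|\omega|\beta\ge\|A\|+\lambda$. Otherwise $|\omega|\le C$, and $|1+\alpha\omega|^2\ge1-2\kappa\alpha\hat c$ yields

$$\beta\operatorname{Re}\omega\ge-\kappa\hat c\beta-\tfrac12\alpha|\omega|^2\beta\ge-C(\kappa+\alpha)\ge-\lambda/2$$

for small $\kappa$ and $\alpha_1$. The claim follows by taking real parts. Consequently, all eigenvalues of $1+\alpha BA$ have modulus below $\rho$, and $h_n=\alpha(1+\alpha BA)^{n-1}B$ satisfies

$$\Bigl\|\sum_{n\ge1}h_n\zeta^{-n}\Bigr\|=\|(\omega B^{-1}-A)^{-1}\|\le2/\lambda\qquad(|\zeta|\ge\rho).$$

Boyd and Doyle (1987) proved that the impulse response $(a_n)$ of a stable scalar discrete-time linear system with $d$ states satisfies $\sum|a_n|\le(2d+1)\sup_{|\zeta|=1}|\sum a_n\zeta^{-n}|$. Applied to the entries of $\rho^{-n}h_n$, this gives $\sum_n\rho^{-n}\|h_n\|\le C$. Since $(1+\alpha BA)^t=-\sum_{n>t}h_nA$, this matrix has norm at most $C\rho^t$.

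Now $w(t)=(1+\alpha BA)^tw(0)+\sum_{n=1}^th_ng(t-n)$. Let $Q$ be the maximum over $t\le N$ of $|w(t)|/[(|w(0)|+f')\rho^t+f'']$. Then $Q\le C+C(\nu Q+1)$, which bounds $Q$ once $\nu$ is small. □

**Proof of Theorem 2.** Shift pay-offs so that the equilibrium pay-off is zero. Let $U$ be the complement of $S$ and $d(t)=|r(t)-x^*|$. Choose $\gamma\in(0,1]$ such that $(\Pi x^*)_j\le-2\gamma$ on $U$ and, if $|S|\ge2$, every possible average satisfies $|\Phi_i|\ge\gamma$ for $i\in S$. Put $\delta_0=\gamma/8$. A small $\delta>0$ will be fixed in Step 3. Until then, $O(\cdot)$ may depend on $\delta$ but $C$ may not.

*Step 1: actions outside the support.* Choose $\tau_0$ with $|x(\tau)-x^*|\le\delta/2$ for $\tau\ge\tau_0$, and put $T_0=\lceil\tau_0/\alpha\rceil$. By Eq. (6), $\varepsilon_0^2x_i\le P_i(p(0),\xi)\le\varepsilon_0^{-2}x_i$. For small $\delta$, Lemma 2(i) therefore gives

$$d(T_0)\le\delta,\qquad c_e(T_0)\ge c_0\ \ (e\subset S),\qquad\Pr(p_U(T_0)>\delta_0/2)=O(\alpha),$$

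where $c_0>0$ does not depend on $\delta$. The last bound uses a smooth cut-off for $\varphi$.

Let $T^*$ be the first $t\ge T_0$ with $d(t)>\delta_0$, and let $R_0$ be the first $t\ge T_0$ with $p_U(t)>\delta_0$. If $T^*=\infty$, an event such as $R_0\le T^*$ is read as $R_0<\infty$. For $T_0\le t<T^*$, Eq. (A.3) holds with $J=U$. The maximal inequality for the exponential supermartingale, and summation of the drift bound, give

$$\Pr(R_0\le T^*)=O(\alpha),\qquad\mathbb E_s\sum_{s\le t<T^*}\alpha p_U(1-p_U)\le Y_U(s)/\gamma\quad(s\ge T_0).\tag{A.5}$$

Hence $\mathbb E\,p_U(1-p_U)\ge z_U/2-O(\alpha)$, and Eq. (A.3) yields

$$r_U(t)\le\delta(1-\gamma\alpha/2)^{t-T_0}+O(\alpha)\qquad(T_0\le t\le T^*).\tag{A.6}$$

If $|S|=1$, then $d=2r_U$, so $T^*=\infty$ for $\delta<\delta_0/4$ and Eq. (7) follows. Moreover, $\sum_tp_U<\infty$ almost surely on $\{R_0=\infty\}$, and the conditional Borel–Cantelli lemma completes this case. From now on, $|S|\ge2$.

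*Step 2: the weights change slowly.* For $i\in S$ let $\pi_i=p_i(p_S-p_i)$. Since $|u_i|\le d$ on $S$, Eq. (4) gives

$$|\mathbb E_t\Delta y_i|\le\alpha(2d+\alpha K)\pi_i+2\alpha p_ip_U.\tag{A.7}$$

Together with Eq. (A.2), this implies for $e=\{i,j\}\subset S$ that

$$|\mathbb E_t\Delta(Y_iY_j)|\le C\alpha(d+\alpha)Y_iY_j+C\alpha p_U(1-p_U).\tag{A.8}$$

We have $\mathbb E\,Y_iY_j=c_e+O(\alpha)$. Put $\Theta=C\alpha\sum_{s\le n<t}(d(n)+\alpha)$. By Eq. (A.5), for $T_0\le s\le t\le T^*$,

$$e^{-\Theta}c_e(s)-C(r_U(s)+\alpha)\le c_e(t)\le e^{\Theta}\bigl[c_e(s)+C(r_U(s)+\alpha)\bigr].\tag{A.9}$$

*Step 3: approach to the equilibrium.* Let $E$ consist of all pairs in $S$, and let $w$ be the orthogonal projection of $z-x^*$ onto $H$. Then $|r-x^*-w|\le C(r_U+\alpha)$. Pairs that meet $U$ contribute at most $C\alpha r_U$ to $\Delta w$. While all $c_e\ge c_0/2$, this contribution can be absorbed in the inputs $f_e$. So Eq. (A.4) holds with $|f_e|\le C(r_U+\alpha)$.

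Put $\hat c_e=c_e(T_0)$, $\kappa_0=\min(\kappa c_0,\gamma/2)$ and $T_1=T_0+\lceil\alpha^{-3/2}\rceil$. If $|c_e-\hat c_e|\le\nu\hat c_e$ in all rounds from $T_0$ to $t-1$, and $t\le T^*$, then Lemma 3 and Eq. (A.6) give

$$d(t)\le C\delta(1-\kappa_0\alpha)^{t-T_0}+O(\alpha).\tag{A.10}$$

Conversely, if Eq. (A.10) holds up to $t\le T_1$, then $\Theta\le C\delta+O(\alpha^{1/2})$ on $[T_0,t]$. Fix $\delta$ so small that Eq. (A.10) keeps $d<\delta_0$ and Eq. (A.9) keeps $|c_e-\hat c_e|\le\nu\hat c_e$. By induction, Eq. (A.10) holds up to $T_1$. In particular,

$$d(T_1)=O(\alpha),\qquad c_e(T_1)\ge c_0/2.$$

To obtain Eq. (7), it remains to show that $d(t)=O(\alpha)$ for all $t\ge T_1$.

*Step 4: dropped actions do not return.* Let $\ell=\lceil\alpha^{-5/4}\rceil$. A player *drops* $i\in S$ at the first time $D_i\ge T_0+\ell$ at which she has not chosen $i$ in the preceding $\ell$ rounds. A *return* is a choice of some $i\in S$ in a round $t$ with $D_i\le t\wedge\alpha^{-4}$. We claim that

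$$\Pr(\text{there is a return before }R_0\wedge T^*)=O(\alpha^2).\tag{A.11}$$

Fix $s\ge T_0$. Let $Z=p_ie^{-\alpha W}$ if $\Phi_i(s)<0$, and let $Z$ be the reciprocal otherwise. The increment of $\log p_i-\alpha W$ is $O(\alpha)$ and has conditional mean $\alpha(\Phi_i-p\cdot u)+O(\alpha^2)$. Before $R_0\wedge T^*$ we have $|p\cdot u|\le\gamma/4$, and $\Phi_i$ is constant until $i$ is chosen. Therefore

$$\mathbb E_s\bigl[Z(t);\ i\text{ not chosen in }[s,t),\ t\le R_0\wedge T^*\bigr]\le(1-\gamma\alpha/2)^{t-s}Z(s).$$

Consider the event that the first choice of $i$ from $s$ on occurs in $[s+\ell,R_0\wedge T^*)$. Its conditional probability is at most $C\alpha^{-1}e^{-\gamma\alpha\ell/2}/p_i(s)$. If $\Phi_i(s)<0$, this follows by summing over $t\ge s+\ell$ and using $p_i\le CZ$. Otherwise it follows by taking $t=s+\ell$ and using $Z\ge c$.

The time $s=D_i-\ell$ either equals $T_0$, when $p_i\ge c$, or immediately follows a choice of $i$. The probability that $i$ is chosen in some round $t\le\alpha^{-4}$ with $p_i(t)<\alpha^6$ is $O(\alpha^2)$. Outside this event, $p_i(s)\ge\alpha^6/2$. Since $\alpha\ell\ge\alpha^{-1/4}$, a union bound over $s\le\alpha^{-4}$ proves Eq. (A.11).

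Let $R_1$ be the smaller of $R_0$ and the time just after the first return. Then $\Pr(R_1\le T^*)=O(\alpha)$. At most one return occurs before $R_1$, so for $\{i,j\}\subset S$,

$$\sum_t\mathbb E\bigl[p_ip_j;\ D_i\wedge D_j\le t\wedge\alpha^{-4},\ t<R_1\bigr]\le1.\tag{A.12}$$

*Step 5: time spent before dropping an action.* In Steps 5 and 6, suppose that $d(t)\le M\alpha$ for $T_1\le t<T'$, where $T'\le T^*$. Constants may depend on $M$.

By Assumption 3, the pay-off of every action in $S$ has variance at least $c$. Condition on the chosen action in the second line of Eq. (A.1), and note that $p(t+1)$ is known at time $t$. For $i\in S$ this gives

$$\mathbb E_t(\Delta y_i)^2\ge c\alpha^2\bigl[p_i(1-p_i(t+1))^2+(p_S-p_i)p_i(t+1)^2\bigr]\ge c\alpha^2\pi_i.$$

Let $\psi(Y)=-e^{-\mu\sqrt Y}$, so that $\psi'>0$ and $-\psi''=\psi'\,(\mu\sqrt Y+1)/(2Y)$. In one round, $Y_i$ changes by at most $3\alpha$, and hence by a factor between $1/4$ and $4$. If $\mu^2\alpha\le1$, then $\psi''$ varies by at most an absolute factor over this range. Fix $\mu$ so large that the second-order term in Taylor's formula outweighs the first term of Eq. (A.7). Then

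$$\mathbb E_t\Delta\psi(Y_i)\le-c\alpha^2\pi_iY_i^{-3/2}+C\alpha p_ip_UY_i^{-1/2}.\tag{A.13}$$

Before $R_0$, the last term is at most $C\alpha p_U(1-p_U)$. Since $\psi$ is bounded, Eq. (A.5) gives, for every stopping time $s\ge T_1$,

$$\mathbb E_s\sum_{s\le t<R_0\wedge T'}\pi_iY_i^{-3/2}\le C\alpha^{-2}.\tag{A.14}$$

We deduce that, for $\alpha\le\varepsilon\le1/2$,

$$\mathbb E_s\,\#\{t:\ s\le t<R_0\wedge D_i\wedge T',\ p_i(t)\le\varepsilon\}\le C\varepsilon^{1/4}\alpha^{-2}.\tag{A.15}$$

In these rounds $\pi_i\ge p_i/4$. Those with $p_i\ge\alpha$ each contribute at least $c\varepsilon^{-1/2}$ to Eq. (A.14), so their expected number is at most $C\varepsilon^{1/2}\alpha^{-2}$.

To count the others, cut the time interval into blocks of length $\ell$. Every block but the last contains a choice of $i$. Suppose that such a block has a round with $p_i<\alpha$. Either $i$ is chosen in it while $p_i\le3\alpha$, or $p_i$ also exceeds $3\alpha$ within the block. In the second case, $|\Delta p_i|\le\alpha p_i$ forces $\sum p_i1_{\{p_i\le3\alpha\}}\ge1$ over the block. By Eq. (A.14), the expected number of these blocks is thus at most

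$$2\,\mathbb E_s\sum_{s\le t<R_0\wedge T'}p_i1_{\{p_i\le3\alpha\}}\le C\alpha^{-1/2}.$$

Together with the last block, they contain at most $C\alpha^{-7/4}\le C\varepsilon^{1/4}\alpha^{-2}$ rounds in expectation. This proves Eq. (A.15).

*Step 6: a small weight means that few players use both actions.* Let $N_0=\lceil\alpha^{-2}\rceil$. For $\{i,j\}\subset S$ and deterministic $s$ with $T_1\le s\le T'-N_0$, we claim that

$$\Pr(R_0\wedge D_i\wedge D_j>s+N_0)\le C(c_{ij}(s)+\alpha).\tag{A.16}$$

Put $V=Y_iY_j+\Lambda Y_U$. For a large constant $\Lambda\ge1$, Eqs. (A.3) and (A.8) give $\mathbb E_tV(t+1)\le(1+C\alpha^2)V(t)$. Also $V\ge\alpha$ and $\mathbb E\,V(s)\le C(c_{ij}(s)+\alpha)$. Let $\tau_m$ be the first $t\ge s$ with $V\ge2^{-m}$. The maximal inequality yields

$$\Pr(\tau_m\le s+N_0)\le C2^m\,\mathbb E\,V(s).$$

Let $\bar m=\lceil\log_2(1/\alpha)\rceil$, so that $\tau_{\bar m}=s$. For $3\le m\le\bar m$, let $n_m$ count the rounds in $[\tau_m,\tau_{m-1})$ that precede $R_0\wedge D_i\wedge D_j\wedge(s+N_0)$. In these rounds, $p_i\wedge p_j\le2^{(1-m)/2}$. By Eq. (A.15), the expected number of them that remain after any stopping time is at most $C2^{-m/8}N_0$. Repeated use of Markov's inequality therefore gives

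$$\Pr(n_m>N_0/m^2)\le C2^m\,\mathbb E\,V(s)\,\exp(-c\,2^{m/8}/m^2).$$

On the event in Eq. (A.16), either $\tau_2\le s+N_0$ or $\sum_mn_m=N_0$. In the second case some $n_m$ exceeds $N_0/m^2$. Summing over $m$ proves the claim.

*Step 7: removing the pairs one at a time.* We construct times $T_n\le T^*$ with $T_n=O(\alpha^{-3})$, sets $E_n$ of pairs in $S$, and stopping times $R_n\le R_1$ such that:

- (a) $d(t)=O(\alpha)$ on $[T_1,T_n]$;
- (b) $\Pr(R_n\le T^*)=O(\alpha)$;
- (c) for each pair $\{i,j\}\subset S$ outside $E_n$, we have $D_i\wedge D_j\le T_n$ on $\{R_n>T_n\}$.

These hold for $n=1$ with $E_1$ the set of all pairs in $S$. Suppose that they hold for $n$. Put

$$\tilde z(t)=\mathbb E\,y(t\wedge R_n),\qquad\tilde c_e(t)=\mathbb E[p_ip_j;\ t<R_n].$$

By Lemma 1 these quantities satisfy Eq. (5). By (b), $\tilde z=r+O(\alpha)$ and $\tilde c_e=c_e+O(\alpha)$ up to $T^*$. The pairs outside $E_n$ contribute only $O(\alpha)$ to $\tilde z$ in total between $T_n$ and $T^*$. For pairs that meet $U$ this follows from Eq. (A.5) and (a). For the others it follows from Eq. (A.12) and (c).

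Let $w(t)$ be the contribution of the pairs in $E_n$ since $T_n$. Then

$$r(t)-x^*=w(t)+O(\alpha)\qquad(T_n\le t\le T^*).\tag{A.17}$$

If $E_n$ is empty, then $w=0$. Hence $T^*=\infty$ and $d(t)=O(\alpha)$ for all $t\ge T_1$, as required.

Otherwise $w$ satisfies Eq. (A.4) with weights $\tilde c_e$ and $|f_e|\le F\alpha$ for a constant $F$. First choose $M$ so that $|w|\le\Gamma_0(2\Gamma_0+1)F\alpha$ implies $d\le M\alpha$ in Eq. (A.17). Then choose a large constant $L$. Let $T_{n+1}$ be the first $t\ge T_n$ at which $c_e(t)<L\alpha$ for some $e\in E_n$.

Consider a time $s\in[T_n,T_{n+1})$ with $|w(s)|\le2\Gamma_0F\alpha$, such as $s=T_n$. Put $\hat c_e=c_e(s)\ge L\alpha$, and take the window of length

$$N=\lceil\log(2\Gamma_0)/(\kappa\alpha\hat c)\rceil$$

that starts at $s$. While $d\le M\alpha$ in this window, $\Theta\le C(M+1)(1/L+\alpha^2)$. The additive errors in Eq. (A.9) and in $\tilde c_e-c_e$ are at most $C(M+1)\hat c_e/L$. So $|\tilde c_e-\hat c_e|\le\nu\hat c_e$ if $L$ is large enough.

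Apply Lemma 3 with $\rho=1-\kappa\alpha\hat c$. By induction on $t$, we obtain $|w|\le\Gamma_0(2\Gamma_0+1)F\alpha$, and hence $d\le M\alpha<\delta_0$, throughout the window. At its end, $|w|\le2\Gamma_0F\alpha$ again. Repeating the argument gives $d\le M\alpha$ up to $T_{n+1}$.

For large $L$, we have $\tilde c_e\ge\alpha$ on $[T_n,T_{n+1})$ for each $e\in E_n$. By Eq. (A.14), the sum of these weights is $O(\alpha^{-2})$. Thus $T_{n+1}=O(\alpha^{-3})$.

Choose $e=\{i,j\}\in E_n$ with $c_e(T_{n+1})<L\alpha$. Since $c_e(T_1)\ge c_0/2$, Eq. (A.9) shows that $T_{n+1}>T_1+N_0$. It then shows that $c_e(T_{n+1}-N_0)=O(\alpha)$. By Eq. (A.16), the event $\{R_0\wedge D_i\wedge D_j>T_{n+1}\}$ has probability $O(\alpha)$. Let $R_{n+1}=R_n\wedge T_{n+1}$ on this event and $R_{n+1}=R_n$ otherwise, and let $E_{n+1}=E_n\setminus\{e\}$. Then (a)–(c) hold for $n+1$. After at most $a(a-1)/2$ stages no pair is left, and Eq. (7) is proved.

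*Step 8: specialization.* Now $T^*=\infty$, and Eq. (A.13) holds for all $t\ge T_1$. Its last term is at most $C\alpha^{1/2}p_U(1-p_U)$. By Eqs. (A.5) and (A.13), $\sum_tp_U(1-p_U)$ and $\sum_t\pi_i$ are almost surely finite. Hence $\sum_tp_i(1-p_i)<\infty$ for every $i\in S$.

Since $|\Delta p_i|\le\alpha p_i(1-p_i)$, each such $p_i$ tends to zero or one. If $R_0=\infty$, one of the limits is one. For that action $\sum_t(1-p_i)<\infty$, so by the conditional Borel–Cantelli lemma it is eventually always chosen. Finally, $\Pr(R_0<\infty)$ is $O(\alpha)$, and it is zero if $U$ is empty. In the latter case $r(t)$ converges by bounded convergence. □

**Proof of Theorem 3.** We keep the preceding notation. Here $U$ is empty, $R_0=\infty$, and $d(t)$ and $u(t)$ are $O(\alpha)$ for $t\ge T_1$.

*Step 1: averaging the second-order term.* For $e=\{i,j\}$ put $g_e=(\Phi_i-\Phi_j)(W-p\cdot\Phi)$. This differs by $O(\alpha)$ from the product $(\Phi_i-\Phi_j)\widehat W$ in Eq. (4). Let $\bar g_e$ be its mean, for fixed $p$, when all memory entries are independent equilibrium pay-offs. Under that distribution, $\Phi_iW_i$ has mean $\sigma_i^2(k_i+1)/(2k_i)$ and $\Phi_i^2$ has mean $\sigma_i^2/k_i$. Therefore

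$$\bar g_e=\frac{\sigma_i^2-\sigma_j^2}{2}+\frac{\sigma_i^2}{k_i}\Bigl(\frac12-p_i\Bigr)-\frac{\sigma_j^2}{k_j}\Bigl(\frac12-p_j\Bigr).\tag{A.18}$$

We construct a bounded function $\chi_e$ of strategy and memory such that

$$\mathbb E_t\Delta\chi_e=-p_ip_j(g_e-\bar g_e)+O(\alpha).\tag{A.19}$$

Let $Q_h$ update the memory of action $h$ with a fresh equilibrium pay-off and take the expectation. These operators commute. Up to $O(\alpha)$, the expected change of a bounded function of the memory is given by $\mathcal L=\sum_hp_h(Q_h-1)$.

The function $g_e-\bar g_e$ is a combination, with coefficients affine in $p$, of centered products $f$ of two memory entries. One entry belongs to $i$ or $j$, say $i$, and the other to some action $h$.

- If $h=i$, then $Q_i^{k_i}f=0$. Put $\chi=p_j\sum_{n<k_i}Q_i^nf$.
- If $h\ne i$, put $\theta=p_i/(p_i+p_h)$ and $Q=\theta Q_i+(1-\theta)Q_h$. Then $Q^{k_i+k_h}f=0$, because $Q_i^{k_i}f=Q_h^{k_h}f=0$. Put $\chi=p_j\theta\sum_{n<k_i+k_h}Q^nf$.

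In both cases $\mathcal L\chi=-p_ip_jf$. Each $\chi$ is a polynomial in $p$ and $\theta$, and these change by $O(\alpha)$ per round. Combining the terms gives Eq. (A.19).

*Step 2: late rounds.* Put $D_e=D_i\wedge D_j$. Since $p_i\wedge p_j\le1/2$, Eq. (A.15) gives $\mathbb E_s(D_e-s)^+\le C\alpha^{-2}$ for $s\ge T_1$. Fix $L\ge1$ and let $T=T_1+\lceil L\alpha^{-2}\rceil$. Below, $\alpha$ is small given $L$, but $C$ and $O(\cdot)$ do not depend on $L$. Then

$$\Pr(D_e>T)\le C/L,\qquad\mathbb E(D_e-T)^+\le C\alpha^{-2}/L.\tag{A.20}$$

Let $R=R_1\wedge\lfloor\alpha^{-4}\rfloor$ if some $D_e$ exceeds $\lfloor\alpha^{-4}\rfloor$, and $R=R_1$ otherwise. By Eq. (A.11) and Markov's inequality, $\Pr(R<\infty)=O(\alpha^2)$.

If $R=\infty$ and all $D_e\le T$, the player makes the same choice in every round from $T$ on. For such a player, $W_i(t)-1_{\{I_t=i\}}W(t)$ is constant for $t\ge T$. The expectation of this bounded variable is $(z_i-r_i)/\alpha$. So $z-r$ varies by only $O(\alpha/L+\alpha^2)$ after $T$.

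Now sum Eq. (4) over the rounds from $T$ to $t-1$ that precede $R$. Stopping at $R$ changes $z$ by $O(\alpha^2)$. The bracket in Eq. (4) is $O(\alpha)$, so by Eq. (A.12) the rounds from $D_e$ on contribute $O(\alpha^2)$ for the pair $e$. In the other rounds, replacing $(\Phi_i-\Phi_j)\widehat W$ by $\bar g_e$ costs $O(\alpha^2+\alpha^3\mathbb E(D_e-T)^+)$ by Eq. (A.19). Hence, uniformly in $t\ge T$,

$$r(t)=r(T)+w(t)+O(\alpha/L+\alpha^2),\tag{A.21}$$

where $w(T)=0$ and

$$\Delta w=\alpha\sum_e\mathbb E\bigl[p_ip_j(u_i-u_j-\alpha\bar g_e);\ t<D_e\wedge R\bigr]b_e.$$

*Step 3: the limit.* By negative definiteness, there is a unique $x^\alpha=x^*+O(\alpha)$ with sum one at which all $(\Pi x^\alpha)_i-\alpha\sigma_i^2/2$ are equal. Put

$$v=\frac{r(T)+w-x^\alpha}{\alpha},\qquad c_e'=\mathbb E[p_ip_j;\ t<D_e\wedge R],\qquad\beta=\frac12\max_{i\ne j}\Bigl(\frac{\sigma_i^2}{k_i}+\frac{\sigma_j^2}{k_j}\Bigr).$$

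Then $v(T)=O(1)$, and Eqs. (A.18) and (A.21) give

$$\Delta v=\alpha\sum_ec_e'(b_e\cdot\Pi v+f_e)b_e,\qquad|f_e|\le\beta':=\beta+C(1/L+\alpha).$$

In a potential game, $\langle v,v'\rangle=-v\cdot\Pi v'$ is an inner product on the zero-sum vectors. Regard the sequences $c_e'$ and $f_e$ as given, and split $v=v^0+v^1$. Here $v^0$ starts at $v(T)$ and has no input, and $v^1$ starts at zero.

Each step of $v^0$ is a self-adjoint map with eigenvalues in $[0,1]$. By Eq. (A.9), there is $c_L>0$ with $c_e\ge2c_L$ on $[T,T+N_0]$. By Eq. (A.12) and $\Pr(R<\infty)=O(\alpha^2)$, the sum of $c_e-c_e'$ over this interval is $O(1)$. So all $c_e'\ge c_L$ in at least half of these rounds. Thus $|v^0|\le Ce^{-c\,c_L/\alpha}$ from $T+N_0$ on.

Each step of $v^1$ is a convex combination of the identity and the $\langle\cdot,\cdot\rangle$-orthogonal projections onto the hyperplanes $\langle b_e,v\rangle=\pm\beta'$. Let $\Omega$ be the set of points reachable from zero by projections onto the hyperplanes $\langle b_e,v\rangle=\pm1$. Then $v^1$ stays in the convex hull of $\beta'\Omega$.

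Aharoni et al. (1984) proved that every sequence of successive orthogonal projections onto members of a finite family of hyperplanes in Euclidean space is bounded. It follows that $\Omega$ is bounded. Otherwise, since projections are nonexpansive, finite sequences leading ever farther from zero could be concatenated into one unbounded sequence.

Put $\Gamma=\sup\{|\langle b_e,v\rangle|:v\in\Omega,\ e\text{ a pair}\}$. This depends only on $\Pi$, and it equals one if $a=2$. By Eq. (A.21), the left side of Eq. (8) is at most $\Gamma(\beta+C/L)+C/L$. Let $L\to\infty$. □

**Proof of Theorem 4.** Divide pay-offs by ten and multiply $\alpha$ by ten. Given the joint history, not littering then earns exactly $1/5$ less than littering. So Eq. (A.3) holds for each player with $J=\{\text{not littering}\}$ and $\gamma=1/10$. Its first part gives $\sum_tp_J(1-p_J)<\infty$ almost surely. As in Step 8 above, the player settles on one action. By its second part and the maximal inequality, $\Pr(p_J\to1)\le e^{-c/\alpha}$, whatever the value of $\eta$. Exponential bounds of this kind are classical in learning theory (Norman, 1972).

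For the lower bound, return to the original units. Choose $n$ with $(1-\eta)^n\le1/8$, and put $k=\max_ik_i$. Consider the path on which both players litter in the first $n+k$ rounds and never afterwards. At the end of these rounds, all remembered littering pay-offs are at most $-1$. From $t_0=2(n+k)$ on, all remembered pay-offs of the other action are at least $3$.

Up to $t_0$, each player's littering probability $p$ stays in a fixed interval $[\varepsilon,1-\varepsilon]$. Afterwards, $p(t)\le(1-\varepsilon)(1-4\alpha\varepsilon)^{t-t_0}$. The probability of the path is therefore at least

$$\varepsilon^{2t_0}\prod_{s\ge0}\bigl[1-(1-\varepsilon)(1-4\alpha\varepsilon)^s\bigr]^2\ge e^{-C/\alpha}.\qquad\square$$

## References

- Aharoni, R., Duchet, P., Wajnryb, B., 1984. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications* 103, 134–138.
- Apesteguia, J., 2001. A characterization of melioration in game theoretic frameworks. Bonn Econ Discussion Paper 26/2001.
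- Benveniste, A., Métivier, M., Priouret, P., 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer, Berlin.
- Börgers, T., Sarin, R., 1997. Learning through reinforcement and replicator dynamics. *Journal of Economic Theory* 77, 1–14.
- Boyd, S., Doyle, J., 1987. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters* 9, 1–6.
- Brenner, T., Witt, U., 2003. Melioration learning in games with constant and frequency-dependent pay-offs. *Journal of Economic Behavior & Organization* 50, 429–448.
- Denrell, J., 2007. Adaptive learning and risk taking. *Psychological Review* 114, 177–187.
- Denrell, J., March, J.G., 2001. Adaptation as information restriction: the hot stove effect. *Organization Science* 12, 523–538.
- Herrnstein, R.J., Prelec, D., 1991. Melioration: a theory of distributed choice. *Journal of Economic Perspectives* 5, 137–156.
- Hofbauer, J., Imhof, L.A., 2009. Time averages, recurrence and transience in the stochastic replicator dynamics. *Annals of Applied Probability* 19, 1347–1368.
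- Hopkins, E., 1999. Learning, matching, and aggregation. *Games and Economic Behavior* 26, 79–110.
- Lahkar, R., Seymour, R.M., 2013. Reinforcement learning in population games. *Games and Economic Behavior* 80, 10–38.
- Loewenstein, Y., 2010. Synaptic theory of replicator-like melioration. *Frontiers in Computational Neuroscience* 4, 17.
- Neu, G., Bartók, G., 2016. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research* 17 (154), 1–21.
- Norman, M.F., 1972. *Markov Processes and Learning Models*. Academic Press, New York.
- Perepelitsa, M., 2019. Adaptive learning in large populations. arXiv:1901.02908.
- Taylor, P.D., Jonker, L.B., 1978. Evolutionary stable strategies and game dynamics. *Mathematical Biosciences* 40, 145–156.
- Zschache, J., 2017. The explanation of social conventions by melioration learning. *Journal of Artificial Societies and Social Simulation* 20 (3), 1.
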